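\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Residual tracking beats the optimal residual]{Residual tracking beats the optimal residual in accelerated randomized Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variance-reduced randomized Kaczmarz (RK) methods keep a table of residuals as a substitute for the unknown optimal residual, and the method that knows the optimal residual is regarded as their ideal. We show that with momentum it is not ideal. For every matrix, we determine up to an absolute constant the best complexity of the ideal method over all samplings and all constant-coefficient recursions with one momentum vector. We then prove that the accelerated method of Xie, Qi and Han, with new parameters, always matches this complexity up to an additive term $m$, the number of rows. On some matrices of rank $r$ it is faster by a factor of order $\sqrt r$, even for consistent systems. Finally, we give a single-loop method with $O(m+n)$ storage whose complexity is governed by ridge leverage scores. Its bound is never worse than that of accelerated regression with leverage score sampling, and is polynomially better for power-law spectra.
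\end{abstract}

\maketitle

\section{Introduction}

This paper concerns row-action methods for the possibly inconsistent and rank-deficient system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\]
The goal is to compute $x^*=A^\dagger b$. The randomized Kaczmarz (RK) method \cite{SV} does so at a linear rate when the optimal residual $r^*=Ax^*-b$ vanishes. Otherwise it only reaches a neighborhood of $x^*$ \cite{Nee}.

Xie, Qi and Han \cite{XQH} remove this obstacle in two steps. They first consider an ideal method, RK$^*$, which subtracts $r^*$ from each sampled residual. They then replace $r^*$ by a table $\bar r^k$ of recently observed residuals. This gives their method VRRK-AS and, after momentum is added, AVRRK-AS. The same route is the usual introduction to variance reduction in general \cite{GSBR}. It suggests that the table can at best perform as well as $r^*$, and that it is useless on a consistent system.

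We ask whether this is true: \emph{with the same momentum available to both, can the residual tracker be faster than the optimal residual?} Both gradient estimators are unbiased, so any difference must come from their variance.

\subsection{Our contribution}

The answer is yes, by a polynomial factor. We measure cost by the number of rows read per constant-factor reduction of the error. Let $\sigma_{\min}$ be the smallest nonzero singular value of $A$, and let $t_q$ be the Frobenius distance from $A$ to the matrices of rank at most $q$.

\begin{itemize}
\item[1.] For every $A$, the smallest cost of the ideal method, over all samplings and all constant-coefficient recursions with one momentum vector, has order
\begin{equation}\label{Phi}
\Phi(A):=\min_q\left\{\frac{\sqrt q\,\|A\|_F}{\sigma_{\min}}+\frac{t_q^2}{\sigma_{\min}^2}\right\}.
\end{equation}
\item[2.] With new parameters and no change to its iteration, AVRRK-AS has cost $O(m+\Phi(A))$. Moreover, the second term in \eqref{Phi} may be replaced by $\sqrt{m\|A\|_Ft_q}/\sigma_{\min}$. As a result the tracker wins by a factor of order $\sqrt r$ on some matrices of rank $r$.
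\item[3.] We propose an extrapolated variant with $O(m+n)$ storage, $O(n)$ work per iteration and cost
\begin{equation}\label{best}
O\left(m+\min_q\frac{\sqrt q\,\|A\|_F+\sqrt m\,t_q}{\sigma_{\min}}\right).
\end{equation}
The cases $q=0$ and $q=r$ are the known accelerated bounds of \cite{Kat} and \cite{AKK}. The method attains the minimum without knowing $q$ or any singular vector.
\end{itemize}

\subsection{Related work}

\subsubsection{Momentum without a tracker}
Accelerated RK was studied by Liu and Wright \cite{LW}. Jain et al.\ \cite{JKK} showed that the acceleration of stochastic gradient descent (SGD) on least squares is governed by leverage. Their analysis corresponds to $q=r$ in \eqref{Phi}. Limitations of stochastic momentum for particular data distributions appear in \cite{KNJK,MMNK}. Our lower bound holds for each fixed matrix and every sampling.

Yarotsky and Velikanov \cite{YV} and Yarotsky \cite{Yar} analyze SGD with longer memory through transfer functions, under a spectral approximation of the fourth moments. We use the same viewpoint, which goes back to mean-square stability criteria in control \cite{WB}, but make no such approximation.

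\subsubsection{Accelerated variance reduction}
The tracked estimator is that of SAGA \cite{SAGA}. Accelerated variance-reduced methods include Katyusha \cite{Kat}, SSNM \cite{SSNM} and the framework of \cite{DES}. With importance sampling, Katyusha has cost $O(m+\sqrt m\|A\|_F/\sigma_{\min})$. The idea that a control variate should follow the current gradient is pursued in \cite{GLB} with Hessian information. We know of no earlier proof that a practical control variate has a better order of complexity than the ideal one.

\subsubsection{Spectrum-dependent solvers}
For stochastic first-order methods that sample rows, the best bound known to us is that of Agarwal et al.\ \cite{AKK}; see also \cite[Section 1.2]{DS}. Up to logarithms it is
\begin{equation}\label{sota}
m+\frac1{\sigma_{\min}}\sum_{i=1}^m\|a_i\|_2\sqrt{\ell_i},
\end{equation}
where $a_i$ is the $i$-th row and $\ell_i$ its leverage score. Theorem \ref{thm-new} improves this bound. Deflation \cite{MNSUW} and recursive preconditioning \cite{DS} also exploit spectral decay, but they store subspaces or sketches of $A$. We do not claim to improve the operation counts of \cite{DS}.

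\subsection{Organization}
Section 2 fixes the setting. Sections 3 and 4 treat the ideal and the tracked estimator, and Section 5 presents the extrapolated method. Section 6 concludes. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notations}
Let $A\ne0$ have rank $r$, singular values $\sigma_1\ge\dots\ge\sigma_r=\sigma_{\min}$ and matrix of left singular vectors $U\in\R^{m\times r}$. Thus $t_q^2=\sum_{j>q}\sigma_j^2$ for $0\le q\le r$. Put $H=A^\top A$. The ridge leverage scores \cite{AM} are
\[
\ell_i(\lambda)=a_i^\top(H+\lambda I)^\dagger a_i\le1,\qquad\lambda\ge0,
\]
and $\ell_i=\ell_i(0)$. Throughout, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one.

\subsection{Arbitrary sampling and two control variates}
The sets $\mathcal I_k\subseteq\{1,\dots,m\}$ are independent and identically distributed, with $p_i=\mathbb P(i\in\mathcal I_k)>0$. Their mean size is $s=\sum_ip_i$. The sampling is \emph{single-row} if $|\mathcal I_k|=1$ always. A control variate $\bar r^k\in\R^m$ defines the estimator
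\begin{equation}\label{est}
g^k=A^\top\bar r^k+\sum_{i\in\mathcal I_k}\frac{d_i^k}{p_i}a_i,\qquad d^k=Ax^k-b-\bar r^k .
\end{equation}
The \emph{ideal} estimator has $\bar r^k=r^*$. The \emph{tracked} estimator has $\bar r^0=-b$ and
\begin{equation}\label{track}
\bar r_i^{k+1}=\begin{cases}\langle a_i,\tilde x^k\rangle-b_i,&i\in\mathcal I_k,\\ \bar r_i^k,&\text{otherwise},\end{cases}
\end{equation}
where the reference point $\tilde x^k$ is known before $\mathcal I_k$ is drawn and $\tilde x^0=0$.

\subsection{Momentum and cost}
A \emph{one-momentum recursion} is
\begin{equation}\label{mom}
x^{k+1}=x^k+\nu(x^k-x^{k-1})-\gamma_0g^k-\gamma_1(g^k-g^{k-1}),
\end{equation}
with $x^0=x^{-1}=g^{-1}=0$ and arbitrary real constants $\nu,\gamma_0,\gamma_1$. This family contains the heavy-ball method, Nesterov's method and the recursion of \cite{JKK}.

We use AVRRK-AS \cite[Algorithm 2]{XQH} with its parameters $\theta_2=0$ and $\eta=1$. It then starts from $z^0=y^0=y^{-1}=0$ and reads
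\begin{equation}\label{avrrk}
\begin{gathered}
x^k=\theta_1z^k+(1-\theta_1)y^k,\qquad y^{k+1}=x^k-\alpha g^k,\\
z^{k+1}=\beta z^k+(1-\beta)x^k-\gamma g^k,
\end{gathered}
\end{equation}
where $g^k$ is the tracked estimator with $\tilde x^k=y^{k-1}$. Eliminating $y^k$ and $z^k$ gives \eqref{mom} with
\[
\nu=\beta(1-\theta_1),\qquad\gamma_0=\theta_1\gamma+\alpha(1-\theta_1)(1-\beta),\qquad\gamma_1=\alpha\nu .
\]

Let $\tau\in(0,1)$. A method has \emph{cost} $s/\tau$ on $A$ if $\E\|x^k-x^*\|_2^2=O((1-\tau)^{2k})$ for every $b$. Our upper bounds have $s=1$ and take the explicit form
\begin{equation}\label{rate}
\E\|x^k-x^*\|_2^2\le C\tau^{-3}(1-\tau)^{2k}\,\frac{\|Ax^*\|_2^2}{\sigma^2},
\end{equation}
where $\sigma=\sigma_{\min}$ unless stated otherwise.

\section{The complexity of RK$^*$ with momentum}

We begin with a lower bound. Both the sampling and the coefficients may depend on $A$.

\begin{theorem}\label{thm-lower}
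For every matrix $A$ and every sampling, every recursion \eqref{mom} driven by the ideal estimator has cost at least $\Phi(A)/34$. This remains true if convergence is required only for consistent systems.
\end{theorem}

To attain the bound, fix $0\le q\le r$ and sample single rows with
\begin{equation}\label{prob}
p_i\ \propto\ \frac1m+\frac{\|a_i\|_2^2}{\|A\|_F^2}+\frac1q\sum_{j\le q}U_{ij}^2+\frac1{t_q^2}\sum_{j>q}\sigma_j^2U_{ij}^2,
\end{equation}
omitting a term whose sum is empty. Given a number $N$, set
\begin{equation}\label{par}
\tau=\frac cN,\qquad\nu=1-4\tau,\qquad\gamma_0=\frac{16\tau^2}{\sigma_{\min}^2},\qquad\gamma_1=\frac c{\|A\|_F^2+N\sigma_{\min}^2}.
\end{equation}

\begin{theorem}\label{thm-ideal}
Let $N=\sqrt q\|A\|_F/\sigma_{\min}+t_q^2/\sigma_{\min}^2$. With \eqref{prob} and \eqref{par}, the recursion \eqref{mom} driven by the ideal estimator satisfies \eqref{rate}. Hence the best cost of the ideal method has order $\Phi(A)$.
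\end{theorem}

\begin{remark}
The choice $q=0$ gives the classical RK cost $\|A\|_F^2/\sigma_{\min}^2$, and $q=r$ gives $\sqrt r\|A\|_F/\sigma_{\min}$. By Theorem \ref{thm-lower}, no minibatch or correlated sampling saves more than a constant factor over \eqref{prob} with the best $q$.
\end{remark}

\section{Residual tracking beats RK$^*$}

The variance of \eqref{est} is controlled by $d^k$. For the ideal estimator, $d^k=A(x^k-x^*)$ measures the distance to the solution. For the tracked estimator, it measures how far the iterate has moved in about the last $m$ steps. Momentum creates slow and weakly damped oscillations, which are large in the first sense and small in the second. The next theorem quantifies this difference.

\begin{theorem}\label{thm-track}
Let $0\le q\le r$ and
\begin{equation}\label{Ntrack}
N=m+\frac{\sqrt q\,\|A\|_F}{\sigma_{\min}}+\min\left\{\frac{t_q^2}{\sigma_{\min}^2},\ \frac{\sqrt{m\|A\|_F\,t_q}}{\sigma_{\min}}\right\}.
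\end{equation}
With \eqref{prob} and \eqref{par}, run AVRRK-AS \eqref{avrrk} with $\beta=1$, $\theta_1=4\tau$, $\gamma=\gamma_0/\theta_1$ and $\alpha=\gamma_1/\nu$. Then \eqref{rate} holds for every $b$, so the cost is $O(N)$.
\end{theorem}

\begin{corollary}\label{cor-sep}
Let $r\ge4$ and $\kappa\ge m^2\sqrt r$. Let $A$ be any matrix with $m$ rows and singular values
\[
\sigma_1=1,\qquad\sigma_2=\dots=\sigma_{r-1}=\frac1{m\sqrt r},\qquad\sigma_r=\frac1\kappa .
\]
Then AVRRK-AS attains cost $O(\kappa)$. Every recursion \eqref{mom} driven by the ideal estimator has cost at least $\sqrt r\,\kappa/68$, under every sampling.
\end{corollary}

\begin{remark}
Even with exact gradients, \eqref{mom} has $\tau\le\sqrt8/\kappa$ on these matrices; see \eqref{roots}. Thus one tracked row per iteration is as effective as a full gradient, up to a constant. For a consistent system the ideal estimator is the ordinary stochastic gradient. Variance reduction can therefore help by a polynomial factor even when the variance at the solution is already zero.
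\end{remark}

\begin{remark}
Under uniform single-row sampling, the parameters of \cite[Theorem 4.1]{XQH} guarantee a cost of order $m+m^{3/2}\max_i\|a_i\|_2/\sigma_{\min}$, which is at least $m\|A\|_F/\sigma_{\min}$. Theorem \ref{thm-track} with $q=0$ samples by row norms alone and gives $O(m+\sqrt m\|A\|_F/\sigma_{\min})$.
\end{remark}

\section{Extrapolating VRRK}

The tracker can also be used to damp the slow oscillations. Algorithm \ref{alg} doubles the weight of the correction in \eqref{est}, in the spirit of gradient extrapolation \cite{LZ}. It also takes a regularized RK$^*$ step with $\bar r^k$ in place of $r^*$. It stores three vectors in $\R^n$ and $O(m)$ scalars, and an iteration takes $O(n)$ operations.

\begin{algorithm}[ht]
\caption{Extrapolated VRRK (EVRRK)}\label{alg}
\begin{flushleft}
\textbf{Input:} $A$, $b$, numbers $\sigma,\lambda>0$ and weights $\omega_1,\dots,\omega_m>0$.

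Set $S=\sum_i\omega_i$, $p_i=\omega_i/S$, $\gamma_0=c^2/S^2$ and $\tau=c\sigma/(2S)$.

Start from $x^0=v^0=0$, $\bar r^0=-b$ and $e^0=-A^\top b$. For $k=0,1,\dots$:
\end{flushleft}
\begin{enumerate}
\item[1:] Draw one index $i$ with probability $p_i$.
\item[2:] Compute $\delta_k=\langle a_i,x^k\rangle-b_i-\bar r_i^k$.
\item[3:] Leaving the other entries of $\bar r^k$ unchanged, update
\begin{align*}
v^{k+1}&=(1-\tau)^2v^k-\gamma_0\Big(e^k+\frac{2\delta_k}{p_i}a_i\Big),& e^{k+1}&=e^k+\delta_ka_i,\\
x^{k+1}&=x^k+v^{k+1}-\frac{c\,\delta_k}{\|a_i\|_2^2+\lambda}a_i,&\bar r_i^{k+1}&=\bar r_i^k+\delta_k .
\end{align*}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm-new}
Let $0<\sigma\le\sigma_{\min}$, $\lambda\ge\sigma^2$ and
\[
\omega_i\ge\max\Big\{\sigma,\ \sqrt{(\|a_i\|_2^2+\lambda)\,\ell_i(\lambda)}\Big\}\qquad\text{for all }i.
\]
Then Algorithm \ref{alg} satisfies \eqref{rate} for every $b$. In particular, for every $\lambda\ge\sigma_{\min}^2$ it attains the cost
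\begin{equation}\label{rowwise}
O\left(m+\frac1{\sigma_{\min}}\sum_{i=1}^m\sqrt{(\|a_i\|_2^2+\lambda)\,\ell_i(\lambda)}\right).
\end{equation}
\end{theorem}

For $\lambda=\sigma_{\min}^2$, the $i$-th summand is at most $\sigma_{\min}+\|a_i\|_2\sqrt{\ell_i}$, so \eqref{rowwise} recovers \eqref{sota}. A larger $\lambda$ can do much better, and it makes the scores cheap to estimate.

\begin{corollary}\label{cor-new}
Let $\sigma=\sigma_{\min}$ and $\lambda=\sigma^2+\|A\|_F^2/m$. There is a preprocessing step that, with probability at least $0.99$, returns weights for which Algorithm \ref{alg} has cost \eqref{best}. It uses $O((m+n)\log^2(m+n))$ operations on vectors in $\R^n$, reads $A$ only by rows, and needs $O(m+n)$ storage.
\end{corollary}

\begin{remark}
Let $m=2n$, $r=n$ and $\sigma_j=j^{-\vartheta}$ with fixed $\vartheta>1/2$. Let $|U_{ij}|=m^{-1/2}$, as for columns of a Hadamard matrix, so that uniform sampling can be used throughout. Since $t_q^2$ has order $q^{1-2\vartheta}$ for $1\le q\le n/2$, optimizing over $q$ gives costs $n^{\vartheta+\epsilon}$ with the following $\epsilon$.
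\begin{center}
\begin{tabular}{ll}
\hline
AVRRK-AS, bound of \cite{XQH}&$1$\\
Leverage score bound \eqref{sota}&$1/2$\\
Ideal method, exact order&$\vartheta/(4\vartheta-1)$\\
AVRRK-AS, Theorem \ref{thm-track}&$\min\{\vartheta/(4\vartheta-1),\,1/(2\vartheta+1)\}$\\
EVRRK, Theorem \ref{thm-new}&$1/(4\vartheta)$\\
\hline
\end{tabular}
\end{center}
Thus AVRRK-AS beats the ideal method polynomially for every $\vartheta>1$.

Krylov methods are not comparable in general. In exact arithmetic they solve the systems of Corollary \ref{cor-sep} in three iterations. For $\vartheta=1$, however, their standard bound $m\min_q(q+\sigma_{q+1}/\sigma_{\min})$ has order $n^{3/2}$, as does \eqref{sota}, whereas EVRRK has cost $O(n^{5/4})$.
\end{remark}

\section{Concluding remarks}

With one momentum vector, the residual tracker loses at most a constant factor and an additive $m$ against the optimal residual, and it can gain a factor of order $\sqrt r$. Using the tracker for damping as well gives the improved row complexity \eqref{rowwise}.

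The lower bound concerns the recursions \eqref{mom}. It does not cover $\theta_2\ne0$, longer memories such as those in \cite{Yar}, or coefficients that vary with the iteration or the row. We have not shown that \eqref{Ntrack} or \eqref{rowwise} is sharp for every matrix. The constant $c$ has not been optimized, and the practical performance of EVRRK remains to be tested.

\section{Appendix. Proof of the main results}

Write $F=\|A\|_F$, $\lambda_j=\sigma_j^2$, $\rho=1-\tau$ and $\|\cdot\|=\|\cdot\|_2$. The symbol $\lesssim$ hides absolute constants that do not depend on $c\le1/100$. We identify a sequence $(f^k)_{k\ge0}$ with the formal series $f=\sum_kf^kw^k$.

Let $Z_k=\diag(\mathbf 1_{\{i\in\mathcal I_k\}}/p_i)$. Then \eqref{est} reads
\begin{equation}\label{noise}
g^k=A^\top(Ax^k-b+\xi^k),\qquad\xi^k=(Z_k-I)d^k,
\end{equation}
and the $\xi^k$ are martingale differences.

\subsection{Two lemmas}

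\begin{lemma}\label{lem-poles}
Let $D=1+c_1w+c_2w^2$ be real and put $B=2(1-c_2)$. Then $D$ has no zero in $|w|\le1$ if and only if $D(1),D(-1),B>0$. If $D$ and $\tilde D$ are two such zero-free polynomials and $L$ is real of degree at most one, then the averages over $|w|=1$ satisfy
\[
\avg\frac{|L|^2}{D\overline{\tilde D}}\ge0,\qquad\avg\Big|\frac LD\Big|^2=\frac1B\left(\frac{L(1)^2}{D(1)}+\frac{L(-1)^2}{D(-1)}\right).
\]
\end{lemma}

\begin{proof}
The first claim is the Schur--Cohn test. Substituting $w=(1-z)/(1+z)$ gives
\[
(1+z)L=L(1)+L(-1)z,\qquad(1+z)^2D=D(-1)(z^2+b_1z+b_0),
\]
where $b_1=B/D(-1)>0$ and $b_0=D(1)/D(-1)>0$. Let $h$ solve $h''+b_1h'+b_0h=0$ with $h(0)=0$ and $h'(0)=1$, and define $\tilde h$ likewise. Put
\[
I_0=\int_0^\infty h\tilde h,\qquad I_1=\int_0^\infty h'\tilde h=-\int_0^\infty h\tilde h',\qquad I_2=\int_0^\infty h'\tilde h'.
\]
By Plancherel's theorem on the imaginary $z$-axis, the first average equals
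\[
\frac{2\big(L(1)^2I_0+L(-1)^2I_2\big)}{D(-1)\tilde D(-1)} .
\]
Integration by parts gives $I_2=b_1I_1+b_0I_0=-\tilde b_1I_1+\tilde b_0I_0$. Integrating $(h'\tilde h')'$ gives $(b_1+\tilde b_1)I_2+(\tilde b_0-b_0)I_1=1$. Hence
\[
I_0=\frac{b_1+\tilde b_1}\Delta,\quad I_2=\frac{b_1\tilde b_0+\tilde b_1b_0}\Delta,\quad\Delta=(b_0-\tilde b_0)^2+(b_1+\tilde b_1)(b_1\tilde b_0+\tilde b_1b_0).
\]
Both claims follow.
\end{proof}

In the next lemma and in Subsections 7.3 and 7.4, $\avg$ is the average over $|w|=1/\rho$. A \emph{filter} is a real rational function, possibly vector or matrix valued, with no pole in $|w|\le1/\rho$. For a horizon $K$, put
\[
\|f\|_K^2=\sum_{k\le K}\rho^{-2k}\,\E\|f^k\|^2 .
\]
This is finite for all sequences below. For $9\tau\le p\le1$, define the filters
\[
V_p=\frac w{1-(1-p)w},\qquad W_p=1-pV_p=\frac{1-w}{1-(1-p)w}.
\]
On the disc $|w|\le1/\rho$ we have $|1-(1-p)w|\ge(p-\tau)/\rho$, and therefore
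\begin{equation}\label{Wbound}
|V_p|\le\frac9{8p},\qquad|W_p|\le\min\Big\{3,\frac{2|1-w|}p\Big\}.
\end{equation}

\begin{lemma}\label{lem-filter}
Assume single-row sampling.
\begin{itemize}
\item[(a)] A scalar filter $R$ satisfies $\|Rf\|_K\le\max_{|w|=1/\rho}|R|\cdot\|f\|_K$.
\item[(b)] For deterministic vector filters $R_0,R_1,\dots,R_m$,
\[
\Big\|R_0+\sum_iR_i\xi_i\Big\|_K^2\le\avg\|R_0\|^2+\sum_i\frac{\avg\|R_i\|^2}{p_i}\|d_i\|_K^2 .
\]
\item[(c)] Suppose \eqref{track} holds and $p_i\ge9\tau$. Then $\tilde d^k=A\tilde x^k-b-\bar r^k$ satisfies $\|\tilde d_i\|_K\le4\|W_{p_i}(A\tilde x)_i\|_K$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), truncate $f$ at time $K$ and apply Parseval's identity. For (b), note that the $\xi^k$ are centered and mutually uncorrelated. Their conditional covariance is
\[
\diag((d_i^k)^2/p_i)-d^k(d^k)^\top\preceq\diag((d_i^k)^2/p_i).
\]
Expand the square and apply Parseval's identity again.

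For (c), we have $\tilde d^0=0$ and
\[
\tilde d_i^{k+1}=(1-p_i)\tilde d_i^k+\langle a_i,\tilde x^{k+1}-\tilde x^k\rangle-\phi^k,\qquad\phi^k=(\mathbf 1_{\{i\in\mathcal I_k\}}-p_i)\tilde d_i^k .
\]
Thus $\tilde d_i=W_{p_i}(A\tilde x)_i-V_{p_i}\phi$. Since the $\phi^k$ are martingale differences,
\[
\|V_{p_i}\phi\|_K^2\le\frac{p_i(1-p_i)}{(p_i-\tau)(2-p_i-\tau)}\|\tilde d_i\|_K^2\le\frac9{16}\|\tilde d_i\|_K^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

Define
\[
L=\gamma_0+\gamma_1(1-w),\qquad D_j=(1-w)(1-\nu w)+\lambda_jwL,\qquad T_j=\frac{\lambda_jwL}{D_j}.
\]
The recursion \eqref{mom} is equivalent to
\begin{equation}\label{gf}
(1-w)(1-\nu w)x=-wLg .
\end{equation}
By \eqref{noise}, the coordinates of $u^k=U^\top A(x^k-x^*)$ satisfy
\begin{equation}\label{modes}
u_j=\frac{1-\nu w}{D_j}u_j^0-T_j\,(U^\top\xi)_j .
\end{equation}
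Suppose that the ideal method has cost $N=s/\tau$. Consistent right-hand sides realize every $u^0\in\R^r$.

\emph{Step 1: the mean.}
If $1-\nu w$ shares a zero with some $D_j$, then $L=(\gamma_0+\gamma_1)(1-\nu w)$. In that case the parameters $(0,\gamma_0+\gamma_1,0)$ produce the same iterates. We may therefore assume that there is no common zero.

Since $\E u_j^k=O(\rho^k)$, equation \eqref{modes} forces $D_j=(1-z_1w)(1-z_2w)$ with $|z_1|,|z_2|\le\rho$. Put
\[
B_j=2(1-z_1z_2)=2(1-\nu+\gamma_1\lambda_j).
\]
We have $D_j(1)=\gamma_0\lambda_j$, $0<D_j(\pm1)\le4$ and
\[
\frac{B_j}{D_j(1)}=\frac{1+z_1}{1-z_1}+\frac{1+z_2}{1-z_2}\le\frac4\tau .
\]
Consequently
\begin{equation}\label{roots}
2\tau\le B_j\le4,\qquad\frac{\gamma_0\lambda_j}{B_j}\ge\frac\tau4,\qquad\frac{\tau^2}{2\sigma^2}\le\gamma_0\le\frac4{\lambda_1}.
\end{equation}
Let $G$ be the Gram matrix of the coefficient sequences of $T_1,\dots,T_r$. By Lemma \ref{lem-poles}, all entries of $G$ are nonnegative, and
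\begin{equation}\label{Gjj}
G_{jj}\ge\frac{\gamma_0\lambda_j}{B_j}+\frac{\lambda_j^2(\gamma_0+2\gamma_1)^2}{4B_j}.
\end{equation}

\emph{Step 2: the variance.}
Let $\Lambda=\diag(\Lambda_j)$ with $\Lambda_j=\min\{1,G_{jj}\}$. We claim that
\begin{equation}\label{budget}
\Tr\Lambda\le2s .
\end{equation}
For the ideal estimator, $U^\top\xi^k=(Y_k-I)u^k$ with $Y_k=U^\top Z_kU$. On symmetric matrices define
\[
\mathcal N(X)=\E[(Y_0-I)X(Y_0-I)],\qquad\mathcal G(X)=G\circ X,
\]
where $\circ$ is the entrywise product. Both maps are self-adjoint for the trace inner product, and both preserve positive semidefiniteness.

Let $X$ be the sum of $\sum_k\E[u^k(u^k)^\top]$ over the $r$ runs in which $u^0$ is a standard basis vector. By \eqref{modes}, $X\succeq I+\mathcal G\mathcal N(X)$. So $X\succ0$, the powers of $\mathcal G\mathcal N$ are bounded, and its spectral radius is at most one.

Because $G$ is entrywise nonnegative, entrywise multiplication by $\sqrt{G_{jl}}$ is a self-adjoint square root of $\mathcal G$. The self-adjoint map $\mathcal G^{1/2}\mathcal N\mathcal G^{1/2}$ has the same spectral radius as $\mathcal G\mathcal N$. Testing it on $\diag(\Lambda_j/\sqrt{G_{jj}})$ and writing $R=\Lambda^{1/2}Y_0\Lambda^{1/2}$, we obtain
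\[
\E\|R\|_F^2-\Tr\Lambda^2=\Tr(\Lambda\,\mathcal N(\Lambda))\le\sum_j\frac{\Lambda_j^2}{G_{jj}}\le\Tr\Lambda .
\]
Hence $\E\|R\|_F^2\le2\Tr\Lambda$. The rank of $R$ is at most $|\mathcal I_0|$, so
\[
\Tr\Lambda=\E\Tr R\le\E\big[\sqrt{|\mathcal I_0|}\,\|R\|_F\big]\le\sqrt{2s\Tr\Lambda}.
\]
This proves \eqref{budget}.

\emph{Step 3: splitting the spectrum.}
Partition $\{1,\dots,r\}$ into
\[
J_0=\{j:G_{jj}\ge1\},\qquad J_1=\{j\notin J_0:2\gamma_1\lambda_j>B_r\}
\]
and the remainder $J_2$. Put $q=|J_0\cup J_1|$ and $E=\sum_{j\in J_0\cup J_1}\lambda_j$. Note that $B_j=B_r+2\gamma_1(\lambda_j-\lambda_r)$.

For $j\in J_2$ we have $B_j\le2B_r$, so \eqref{roots} and \eqref{Gjj} give $\Lambda_j\ge\tau\lambda_j/(8\sigma^2)$. By \eqref{budget},
\begin{equation}\label{tail}
t_q^2\le\sum_{j\in J_2}\lambda_j\le16N\sigma^2 .
\end{equation}

If $J_1$ is empty, then $q\le2s$ and $E\le8s/\gamma_0$. Otherwise $\gamma_1>0$, and each $j\in J_1$ has $B_j\le4\gamma_1\lambda_j$. Then \eqref{Gjj} gives
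\[
1>G_{jj}\ge\frac{\gamma_0}{4\gamma_1}+\frac{\gamma_1\lambda_j}4\qquad(j\in J_1).
\]
In particular $\gamma_0<4\gamma_1$ and $\gamma_1\lambda_r<4$. Thus $\gamma_1\lambda_j=\gamma_1\lambda_r+(B_j-B_r)/2\le6$ for all $j$. It follows that $\Lambda_j\ge\max\{\gamma_0/(4\gamma_1),\gamma_1\lambda_j/6\}$ on all of $J_0\cup J_1$. By \eqref{budget}, $q\le8s\gamma_1/\gamma_0$ and $E\le12s/\gamma_1$.

In both cases $qE\le96s^2/\gamma_0\le192N^2\sigma^2$. Also $q\le r\le8N$, because every $\Lambda_j\ge\tau/4$. With \eqref{tail} this gives $qF^2\le320N^2\sigma^2$. Therefore $\Phi(A)\le(\sqrt{320}+16)N\le34N$. \qed

\subsection{Proofs of Theorems \ref{thm-ideal} and \ref{thm-track} and Corollary \ref{cor-sep}}

In both theorems $N\ge F/\sigma$ and $N\ge\sqrt qF/\sigma\ge q$. Hence \eqref{par} gives
\begin{equation}\label{small}
\gamma_0F^2\le16c^2,\qquad\gamma_1F^2\le c,\qquad\frac{\gamma_0}{\gamma_1}=16c\Big(\frac{F^2}{N^2\sigma^2}+\frac1N\Big)\in[16\tau,32c].
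\end{equation}
We apply Lemma \ref{lem-poles} to the polynomial $D_j(w/\rho)$. Its three parameters satisfy
\begin{gather*}
\rho^2D_j(1/\rho)=\lambda_j(\rho\gamma_0-\tau\gamma_1)-3\tau^2\ge\gamma_0\lambda_j/2,\qquad D_j(-1/\rho)\ge1,\\
B=2(\rho^2-\nu+\gamma_1\lambda_j)/\rho^2\ge\tau+\gamma_1\lambda_j .
\end{gather*}
So $1/D_j$ is a filter. Since $\tau^2\le\gamma_0\lambda_j\le1$, the lemma gives
\[
\avg\frac1{|D_j|^2}\lesssim\frac1{\gamma_0\lambda_j(\tau+\gamma_1\lambda_j)},\qquad\avg\frac{|1-w|^2}{|D_j|^2}\lesssim\frac1{\tau+\gamma_1\lambda_j}.
\]
Treating the two terms of $L$ separately, we get
\begin{equation}\label{Tnorm}
\avg|T_j|^2\lesssim\gamma_1\lambda_j+\frac{\gamma_0\lambda_j}{\tau+\gamma_1\lambda_j}\lesssim1 .
\end{equation}
Moreover $(1-\nu w)/D_j=(1-T_j)/(1-w)$, and $|1-w|\ge\tau$ on the circle. The deterministic term in \eqref{modes} therefore has mean square $\lesssim\tau^{-2}|u_j^0|^2$ there. Note that $\|u^0\|=\|Ax^*\|$.

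Define
\[
\psi_j=\frac1m+\frac{\lambda_j}{F^2}+\begin{cases}1/q,&j\le q,\\ \lambda_j/t_q^2,&j>q.\end{cases}
\]
The right-hand sides of \eqref{prob} sum to at most $4$, so
\begin{equation}\label{psi}
\sum_jU_{ij}^2\psi_j\le4p_i,\qquad p_i\ge p_*:=\frac1{4m}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-ideal}]
For $j\le q$, the fraction in \eqref{Tnorm} is at most $\gamma_0/\gamma_1\le32c/q$. For $j>q$, it is at most $\gamma_0\lambda_j/\tau\le16c\lambda_j/t_q^2$, because $N\ge t_q^2/\sigma^2$. Thus $\avg|T_j|^2\lesssim c\psi_j$.

Here $d^k=Uu^k$. By \eqref{modes}, \eqref{psi} and Lemma \ref{lem-filter}(b),
\[
\|u\|_K^2\lesssim\tau^{-2}\|Ax^*\|^2+c\|u\|_K^2 .
\]
For small $c$ the last term can be absorbed. Since $x^k-x^*\in\operatorname{Range}(A^\top)$, we have $\|x^k-x^*\|\le\|u^k\|/\sigma$, and \eqref{rate} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-track}]
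The iterates obey \eqref{mom} with the parameters \eqref{par}. Since $N\ge m$, we have $p_*\ge9\tau$. Write $W_*=W_{p_*}$. We first show that
\begin{equation}\label{dW}
\|d\|_K\lesssim\|W_*Ax\|_K .
\end{equation}
The reference points are $\tilde x=w^2(x-\alpha g)$. By \eqref{gf} and $\alpha=\gamma_1/\nu$,
\[
x-\tilde x=(1-w)Rx,\qquad R=1+w-w\,\frac{1/\nu-w}{1+\gamma_0/\gamma_1-w}.
\]
By \eqref{small}, the last denominator has modulus at least $\gamma_0/(2\gamma_1)$ on the disc. It differs from its numerator by at most $\gamma_0/\gamma_1$. So $R$ is a filter with $|R|\lesssim1$. By \eqref{Wbound}, the same is true of
\[
\frac{W_{p_i}}{W_*}=1-(p_i-p_*)V_{p_i}\qquad\text{and}\qquad\frac{1-w}{W_*}=1-(1-p_*)w .
\]
Since $d=\tilde d+A(x-\tilde x)$, parts (a) and (c) of Lemma \ref{lem-filter} give \eqref{dW}.

Next we repeat the derivation of \eqref{Tnorm}, using both bounds on $W_*$ in \eqref{Wbound} for the constant term $\gamma_0$ of $L$. This gives
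\begin{equation}\label{WT}
\avg|W_*T_j|^2\lesssim\gamma_1\lambda_j+\frac{\gamma_0\lambda_j}{\tau+\gamma_1\lambda_j}\min\{1,m^2\gamma_0\lambda_j\}.
\end{equation}
We claim that this is $\lesssim c\psi_j$. If $j\le q$ or $N\ge t_q^2/\sigma^2$, the previous proof applies. Otherwise $j>q$ and $(N\sigma)^4\ge m^2F^2t_q^2$. By \eqref{small}, the second term in \eqref{WT} is then
\[
\lesssim c\Big(\frac{F^2}{N^2\sigma^2}\cdot\frac{m^2\lambda_j}{N^2\sigma^2}+\frac1N\Big)\le c\Big(\frac{\lambda_j}{t_q^2}+\frac1m\Big),
\]
which proves the claim.

Equation \eqref{modes} can be rewritten as
\[
(U^\top Ax)_j=-T_j\Big(\frac{u_j^0}{1-w}+(U^\top\xi)_j\Big),
\]
and $W_*/(1-w)$ is a filter. Hence \eqref{dW}, \eqref{psi} and Lemma \ref{lem-filter}(b) yield
\[
\|d\|_K^2\lesssim\tau^{-2}\|Ax^*\|^2+c\|d\|_K^2 .
\]
For small $c$ we conclude that $\|d\|_K^2\lesssim\tau^{-2}\|Ax^*\|^2$. Finally, apply Lemma \ref{lem-filter}(b) to \eqref{modes}, using \eqref{Tnorm} and $1/p_i\le1/\tau$. This gives $\|u\|_K^2\lesssim\tau^{-3}\|Ax^*\|^2$ for all $K$, and hence \eqref{rate}.
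\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-sep}]
We have $t_1\le1/m$ and $1\le F\le\sqrt2$, so \eqref{Ntrack} with $q=1$ is $O(\kappa)$. If $q\ge r/4$, the first term in \eqref{Phi} is at least $\sqrt r\kappa/2$. If $q<r/4$, then $t_q^2\ge1/(2m^2)$, and the second term is at least $\kappa^2/(2m^2)\ge\sqrt r\kappa/2$. Now apply Theorem \ref{thm-lower}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm-new} and Corollary \ref{cor-new}}

The coefficients of Algorithm \ref{alg} depend on the row, so the singular vectors no longer decouple the iteration. An energy identity will take the place of Lemma \ref{lem-poles}.

Put $\alpha_i=cp_i/(\|a_i\|^2+\lambda)$. From $\ell_i(\lambda)\ge\|a_i\|^2/(F^2+\lambda)$ we get $\omega_i\ge\|a_i\|^2/F$, and so $S\ge F$. The definitions then give
\begin{gather}
\tau^2=\gamma_0\sigma^2/4,\qquad p_i\ge9\tau,\qquad\gamma_0F^2\le c^2,\label{facts1}\\
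\alpha_i\lambda\le cp_i,\qquad\alpha_i\|a_i\|^2\le cp_i,\qquad\gamma_0\ell_i(\lambda)\le c\alpha_ip_i.\label{facts2}
\end{gather}
Write $V_i=V_{p_i}$ and $W_i=W_{p_i}$, and define
\begin{align*}
\chi&=(1-w)(1-\rho^2w)/w,\\
L_i&=\gamma_0(1+W_i)+\alpha_i(1-\rho^2w)W_i=2\gamma_0-(\gamma_0p_i-\alpha_i\chi)V_i,\\
M&=\chi I+\textstyle\sum_iL_ia_ia_i^\top .
\end{align*}
We regard $M$ as an operator on the complexification of $\operatorname{Range}(A^\top)$, which contains all iterates.

The algorithm maintains $e^k=A^\top\bar r^k$ and \eqref{track} with $\tilde x^k=x^k$. Let $\zeta^k=Z_kd^k$. Then
\[
(1-w)\bar r_i=-b_i+wp_i\zeta_i,\qquad\bar r+\zeta=Ax-\frac b{1-w}+\xi,
\]
so $\zeta_i=W_i(Ax+\xi)_i$. Eliminating $v$ from Step 3 gives
\[
\chi x=-\sum_i\big(\gamma_0(\bar r_i+2\zeta_i)+\alpha_i(1-\rho^2w)\zeta_i\big)a_i .
\]
Combining these relations, we obtain
\begin{equation}\label{closed}
Mx=\frac{\gamma_0A^\top b}{1-w}-\sum_iL_ia_i\xi_i .
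\end{equation}

On the circle $w=e^{\mathrm i\theta}/\rho$, the function $\chi$ is real. Indeed,
\[
\Omega:=-\chi=\tau^2+2\rho(1-\cos\theta)=|1-\rho^2w|^2=\rho^2|1-w|^2 .
\]
Consequently, on this circle,
\begin{equation}\label{passive}
\im L_i=-\mu_i\im w,\qquad\mu_i:=\frac{\gamma_0p_i+\alpha_i\Omega}{|1-(1-p_i)w|^2},\qquad|L_i|^2\lesssim\gamma_0^2+\alpha_i^2\Omega .
\end{equation}

\begin{lemma}\label{lem-energy}
$M^{-1}$ is a filter. For real $h\in\operatorname{Range}(A^\top)$, the function $\mathcal E_h=\sum_i\mu_i|a_i^\top M^{-1}h|^2$ satisfies
\[
\avg\mathcal E_h\le\frac{3h^\top H^\dagger h}{\gamma_0},\qquad\avg(\Omega\,\mathcal E_h)\le3\|h\|^2 .
\]
\end{lemma}

\begin{proof}
Since $wM\to I$ as $w\to0$, the inverse is analytic at $0$ and vanishes there. We check invertibility at the other points of the closed disc.

Suppose $\im w>0$. Then $\im\chi=(\rho^2-|w|^{-2})\im w\le0$. The harmonic function $\im L_i$ vanishes on the real diameter and is negative on the open upper arc by \eqref{passive}. By the maximum principle, $\im L_i(w)<0$. Hence $\im(z^*Mz)<0$ for $z\ne0$, and $M$ is invertible. The case $\im w<0$ follows by conjugation.

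Suppose $0<w\le1/\rho$. Then $\chi\ge-\tau^2$ and $0\le V_i\le9/(8p_i)$. Since $\lambda\ge\sigma^2$, we also have $\alpha_i\tau^2\le c\gamma_0p_i/4$. Thus $L_i\ge\gamma_0/2$, and
\[
M\succeq\gamma_0H/2-\tau^2I\succeq\gamma_0H/4 .
\]

Suppose $-1/\rho\le w<0$. Then $\chi\le-(1+\rho)^2\le-2$, while
\[
\sum_i|L_i|\,\|a_i\|^2\lesssim\gamma_0F^2+\sum_i\alpha_i\|a_i\|^2\lesssim c .
\]
So $M\preceq-I$ for small $c$. This proves that $M^{-1}$ is a filter.

Let $f=h^\top M^{-1}h$ and $z=M^{-1}h$. Then $\bar f=z^*Mz$, so \eqref{passive} gives $\mathcal E_h=\rho\im f/\sin\theta$ on the circle. Expand $f=\sum_{k\ge1}f_ke^{\mathrm ik\theta}$, where the $f_k$ are real and decay geometrically. For $k\ge1$,
\[
\avg\frac{\sin k\theta}{\sin\theta}=\frac{1-(-1)^k}2,\qquad\avg\frac{(1-\cos\theta)\sin k\theta}{\sin\theta}=-(-1)^k .
\]
With the bounds on $M(\pm1/\rho)$ above, this yields
\begin{align*}
\avg\mathcal E_h&=\frac\rho2\big(f(1/\rho)-f(-1/\rho)\big)\le\frac{2h^\top H^\dagger h}{\gamma_0}+\frac{\|h\|^2}2,\\
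\avg\big((1-\cos\theta)\mathcal E_h\big)&=-\rho f(-1/\rho)\le\|h\|^2 .
\end{align*}
Both claims now follow from \eqref{facts1} and $\sigma^2h^\top H^\dagger h\le\|h\|^2\le F^2h^\top H^\dagger h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-new}]
On the circle, define $\mathcal O_h=\sum_i\alpha_i|W_i|^2|a_i^\top M^{-1}h|^2$. Since
\[
\alpha_i|W_i|^2=\rho^{-2}\mu_i\,\frac{\alpha_i\Omega}{\gamma_0p_i+\alpha_i\Omega}
\]
and $\alpha_i\lambda\le p_i$, we have
\begin{equation}\label{OE}
\mathcal O_h\lesssim\min\Big\{1,\frac\Omega{\gamma_0\lambda}\Big\}\,\mathcal E_h .
\end{equation}
Split $a_i=h_1+h_2$, where $h_1=H(H+\lambda I)^{-1}a_i$ and $h_2=\lambda(H+\lambda I)^{-1}a_i$. Then $\mathcal O_{a_i}\le2\mathcal O_{h_1}+2\mathcal O_{h_2}$. Use the first bound in \eqref{OE} for $h_1$ and the second for $h_2$. Lemma \ref{lem-energy} gives
\[
\avg\mathcal O_{a_i}\lesssim\frac1{\gamma_0}\Big(h_1^\top H^\dagger h_1+\frac{\|h_2\|^2}\lambda\Big)=\frac{\ell_i(\lambda)}{\gamma_0}.
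\]
It also gives $\avg(\Omega\,\mathcal O_{a_i})\lesssim\|a_i\|^2$. By \eqref{passive} and \eqref{facts2},
\begin{equation}\label{gain}
\avg\big(|L_i|^2\mathcal O_{a_i}\big)\lesssim\gamma_0\ell_i(\lambda)+\alpha_i^2\|a_i\|^2\le2c\alpha_ip_i .
\end{equation}

Now let $h=A^\top b=Hx^*$, so that $h^\top H^\dagger h=\|Ax^*\|^2$. By \eqref{OE} and Lemma \ref{lem-energy},
\[
\avg\frac{\gamma_0^2\,\mathcal O_h}{|1-w|^2}\lesssim\frac{\gamma_0}\lambda\avg\mathcal E_h\lesssim\frac{\|Ax^*\|^2}\lambda .
\]
Put $\Sigma=\sum_i\alpha_i\|d_i\|_K^2$. We apply Lemma \ref{lem-filter}(c), substitute $x$ from \eqref{closed}, and apply Lemma \ref{lem-filter}(b). The factor $W_i$ cancels the pole at $w=1$. With \eqref{gain}, we obtain
\[
\Sigma\le16\sum_i\alpha_i\|W_i(Ax)_i\|_K^2\lesssim\frac{\|Ax^*\|^2}\lambda+c\,\Sigma .
\]
Hence $\Sigma\lesssim\|Ax^*\|^2/\lambda$ for small $c$.

It remains to bound the error. By \eqref{closed}, the sequence $x^k-x^*$ has the series
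\[
R_0-\sum_iL_iM^{-1}a_i\,\xi_i,\qquad R_0=\frac{\gamma_0M^{-1}h-x^*}{1-w}.
\]
Here $R_0$ is a filter, because $M(1)=\gamma_0H$. We have $\mu_i\ge\gamma_0p_i/9\ge\gamma_0\tau$, so \eqref{facts1} gives $\|M^{-1}h'\|^2\le\tau^{-3}\mathcal E_{h'}$ for every real $h'\in\operatorname{Range}(A^\top)$. Using $|1-w|\ge\tau$, $\ell_i\le2\lambda\ell_i(\lambda)/\sigma^2$ and Lemma \ref{lem-energy}, we find
\begin{align*}
\avg\|R_0\|^2&\lesssim\tau^{-2}\big(\gamma_0\tau^{-3}\|Ax^*\|^2+\|x^*\|^2\big)\lesssim\tau^{-3}\|Ax^*\|^2/\sigma^2,\\
\avg\|L_iM^{-1}a_i\|^2&\lesssim\tau^{-3}\big(\gamma_0\ell_i+\alpha_i^2\|a_i\|^2\big)\lesssim\tau^{-3}\lambda\alpha_ip_i/\sigma^2 .
\end{align*}
A last application of Lemma \ref{lem-filter}(b) gives, for every $K$,
\[
\sum_{k\le K}\rho^{-2k}\E\|x^k-x^*\|^2\lesssim\frac{\|Ax^*\|^2+\lambda\Sigma}{\tau^3\sigma^2}\lesssim\frac{\|Ax^*\|^2}{\tau^3\sigma^2}.
\]
This proves \eqref{rate}. Since $1/\tau=2S/(c\sigma)$, the smallest admissible weights with $\sigma=\sigma_{\min}$ give \eqref{rowwise}.
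\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-new}]
We estimate the scores by random projection, following the idea of \cite{SS}. Let $\hat A\in\R^{(m+n)\times n}$ consist of $A$ stacked on $\sqrt\lambda I$. For a standard Gaussian $\hat b\in\R^{m+n}$, put $y=\hat A^\dagger\hat b$. Then $\langle a_i,y\rangle$ is a centered Gaussian of variance $\ell_i(\lambda)$, and $\E\|\hat Ay\|^2=n$.

Take $J=O(\log(m+n))$ independent copies of $y$. By chi-square concentration, with probability at least $0.995$ the root mean square of $\langle a_i,y\rangle$ over the copies lies between $0.9\sqrt{\ell_i(\lambda)}$ and $1.1\sqrt{\ell_i(\lambda)}$ for every $i$.

We approximate each copy by running Algorithm \ref{alg} on $\hat A$. Use $\sqrt\lambda$ as the lower bound on the singular values, the same $\lambda$, and the weights $(\|\hat a_i\|^2+\lambda)^{1/2}$. These weights are admissible because scores are at most one. Their sum is at most $(m+n)\sqrt{2\lambda}$, since $F^2\le m\lambda$. Also $\|\hat A\|_2^2\le(m+1)\lambda$.

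By \eqref{rate} and Markov's inequality, $O((m+n)\log(m+n))$ iterations per copy give approximations $\hat y$ with $\|\hat A(\hat y-y)\|\le0.1$ for all copies, with probability at least $0.995$. On this event $|\langle a_i,\hat y-y\rangle|\le0.1\sqrt{\ell_i(\lambda)}$.

Let $\hat\ell_i$ be twice the mean of $\langle a_i,\hat y\rangle^2$ over the copies. On both events, $\ell_i(\lambda)\le\hat\ell_i\le3\ell_i(\lambda)$. Each copy can be discarded after one pass over the rows, so the storage is $O(m+n)$.

Set $\omega_i=\sigma+\sqrt{(\|a_i\|^2+\lambda)\hat\ell_i}$. By the Cauchy--Schwarz inequality, for every $q$,
\begin{align*}
S&\lesssim m\sigma+\sum_i\sqrt{(\|a_i\|^2+F^2/m)\,\ell_i(\lambda)}\\
&\lesssim m\sigma+F\Big(\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\Big)^{1/2}\le m\sigma+\sqrt q\,F+\sqrt m\,t_q .
\end{align*}
Theorem \ref{thm-new} now gives the cost \eqref{best}.
\end{proof}

\end{document}
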